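# On the Optimal Dimension of Holographic and Complex Embeddings for Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the dimension that holographic and complex embeddings need for an incomplete knowledge graph. It is the degeneracy $k$ of the graph, regardless of the numbers of entities and relations. Every knowledge graph has an exact complex embedding of dimension $4k+2$. Conversely, take any graph and delete a constant fraction of its facts at random. Every scoring function of bounded degree then needs $\Omega(k)$ parameters per entity and relation. The same threshold separates memorization from prediction: in dimension $n$, recall on observed facts carries over to missing facts inside the $Cn$-core, and need not do so outside the $n/8$-core. For graphs with $m$ facts, the worst-case dimension is $\Theta(m^{2/3})$, whereas the previous bound was linear in $m$. With an extra logarithmic factor, binary coordinates suffice, and stochastic gradient descent fits the graph in $O(m)$ updates.

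## 1 Introduction

Embedding methods for *knowledge graph completion* assign a vector to each entity and relation, and score a candidate fact from its three vectors. Two standard methods are *holographic embeddings* (HolE) (Nickel et al., 2016) and *complex embeddings* (ComplEx) (Trouillon et al., 2016). Hayashi and Shimbo (2017) proved that they are the same model, seen on the two sides of the Fourier transform.

This equivalence leaves open how long the vectors must be, and whether another scoring function could manage with shorter ones. Existing guarantees are far from the dimensions used in practice. For $N$ entities, $K$ relations and $m$ facts, ComplEx is known to represent every graph in dimension $NK$ (Trouillon et al., 2017). The related SimplE model does so in dimension $\min(NK,m+1)$ (Kazemi and Poole, 2018). The refined bound of Wang et al. (2018) is still a sum over all relations. Badreddine et al. (2025) note that tight conditions for ComplEx remain unknown.

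In this paper, we answer both questions in terms of the *cores* of the graph. The $j$-core is the largest set of facts in which every entity or relation that occurs does so at least $j$ times. The *degeneracy* $k$ is the largest $j$ with a nonempty core. It can be small even when some entities and relations take part in millions of facts.

We first show that dimension $O(k)$ always suffices (Table 1). The embedding gives the facts arbitrary prescribed scores, and gives all other triples scores as low as desired.

We then show that this is optimal on every graph from which facts are missing at random, and that no scoring function of bounded degree does better by more than a constant factor. The argument also identifies the part of the graph on which low dimension forces generalization.

Finally, we treat binarized embeddings and training by stochastic gradient descent (SGD), both in dimension $O(k\log(2NK))$.

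Table 1: Dimensions that suffice to represent a knowledge graph exactly. Values in parentheses are for graphs with no fact of the form $r(s,s)$. Always $k\le\min\{2NK,(2m)^{2/3}\}$.

| model | earlier bound | this paper |
|---|---|---|
| ComplEx | $NK$ (Trouillon et al., 2017) | $4k+2$ $\;(2k+2)$ |
| HolE | $2NK+1$ (Wang et al., 2018) | $8k+2$ $\;(4k+2)$ |
| CP, SimplE | $\min(NK,m+1)$ (Kazemi and Poole, 2018) | $O(k)$ |
| binarized CP | $O(NK)$ (Kishimoto et al., 2019) | $O(k\log(2NK))$ |

## 2 Preliminaries

We write $i$ for the imaginary unit and $\bar z$ for the conjugate of $z$. A *trigonometric polynomial* of degree at most $\ell$ is a function $p(x)=\mathrm{Re}\sum_{j=0}^{\ell}a_je^{ijx}$ with $a_0\in\mathbb R$ and $a_1,\dots,a_\ell\in\mathbb C$.

The following lemma is a form of the neighborliness of cyclic polytopes (Gale, 1963).

**Lemma 1.** *Let $A,B$ be disjoint finite subsets of $\mathbb R/2\pi\mathbb Z$ with $|A|\le\ell$, and let $g:A\cup B\to\mathbb R$. Some trigonometric polynomial $p$ of degree at most $\ell$ satisfies $p=g$ on $A$ and $p<g$ on $B$. The same holds for subsets of $\mathbb R$ and ordinary polynomials of degree at most $2\ell$.*

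*Proof.* The function $Z_A(x)=\prod_{a\in A}(1-\cos(x-a))$ is zero on $A$ and positive elsewhere. Take
$$p=\sum_{a\in A}g(a)\frac{Z_{A\setminus\{a\}}}{Z_{A\setminus\{a\}}(a)}-\lambda Z_A$$
with $\lambda$ large. For the second statement, replace $1-\cos(x-a)$ by $(x-a)^2$. ∎

Besides the inequalities of Hoeffding and Bernstein, we use two known results.

- **Warren's bound** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). If $M\ge P$, then $M$ real polynomials of degree at most $D$ in $P$ variables take at most $(8eDM/P)^P$ sign vectors in $\{-,0,+\}^M$.
- **Bonami's inequality** (Bonami, 1970). A polynomial $g$ of degree at most two in independent uniform signs satisfies $\|g\|_4\le3\|g\|_2$. Hölder's inequality $\|g\|_2^2\le\|g\|_1^{2/3}\|g\|_4^{4/3}$ then gives

$$\|g\|_2\le9\|g\|_1.\tag{1}$$

## 3 Embeddings and cores of knowledge graphs

### 3.1 Knowledge graphs

Let $\mathcal E$ be a set of $N$ entities and $\mathcal R$ a set of $K$ relations. An *item* is an entity or a relation. A *knowledge graph* is a subset $G$ of the set $\mathcal T=\mathcal R\times\mathcal E\times\mathcal E$ of triples. Its $m$ elements are the *facts*. A triple $(r,s,s)$ is a *loop*.

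A scoring function $f:\mathcal T\to\mathbb R$ *accepts* a triple if its score is positive, and otherwise *rejects* it. It *represents* $G$ if it is positive on $G$ and negative on $\mathcal T\setminus G$.

### 3.2 HolE and ComplEx

ComplEx of dimension $n$ uses vectors $\mathbf e_s,\mathbf w_r\in\mathbb C^n$ and the score
$$f(r,s,o)=\mathrm{Re}\sum_j[\mathbf w_r]_j[\mathbf e_s]_j\overline{[\mathbf e_o]_j}.\tag{2}$$
HolE uses vectors in $\mathbb R^n$ and the score $\mathbf w_r\cdot(\mathbf e_s\star\mathbf e_o)$, where $\star$ is circular correlation. Hayashi and Shimbo (2017) showed that, up to a positive factor, this is Eq. (2) applied to the Fourier transforms of the vectors. These transforms are exactly the conjugate symmetric vectors. Thus HolE of dimension $n$ is a special case of ComplEx of dimension $n$, and ComplEx of dimension $n$ converts to HolE of dimension $2n+1$.

If two of the $n$ complex coordinates are real for every item, HolE dimension $2n-2$ is enough. Send an entity vector $(x,x',\mathbf x)$ with $x,x'\in\mathbb R$ to the conjugate symmetric vector $(x,\mathbf x,x',\mathrm{flip}(\bar{\mathbf x}))$, where flip reverses the coordinates. Treat relation vectors likewise after doubling $x$ and $x'$. This doubles every score in Eq. (2). We therefore work with ComplEx from now on.

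The *CP model* has the score $\sum_j[\mathbf w_r]_j[\mathbf u_s]_j[\mathbf u'_o]_j$, with real vectors and separate vectors for the subject and object roles. Each term of Eq. (2) is a sum of four CP terms.

### 3.3 Cores and peeling

For $H\subseteq\mathcal T$, let $\deg_H(v)$ count the occurrences of the item $v$ in $H$. A loop counts twice for its entity. For $j>0$, the *$j$-core* $G^{(j)}$ is the union of all $H\subseteq G$ in which every occurring item has degree at least $j$ (cf. Seidman, 1983). The union has the same property.

The *core number* $c(v)$ is the largest integer $j$ such that $v$ occurs in $G^{(j)}$, or $0$ if $v$ occurs in no fact. The *degeneracy* is $k=\max_vc(v)$. Clearly $c(v)\le\deg_G(v)$ and $k\le2NK$.

A nonempty $j$-core contains a relation with at least $j$ facts, and hence at least $\sqrt j$ entities. Each of these has degree at least $j$. Therefore
$$|G^{(j)}|\ge j^{3/2}/2,\qquad\text{and so}\qquad k\le(2m)^{2/3}.\tag{3}$$

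We order the items $v_1,v_2,\dots$ by repeatedly removing an item of least degree, together with its facts (Matula and Beck, 1983). The *owner* of a triple in $\mathcal T$ is its earliest item in this order. Let $\ell(v)$ be the degree of $v$ when it is removed. This is the number of its occurrences in the facts it owns. Put
$$\kappa(v_h)=\max_{l\le h}\ell(v_l).$$

**Lemma 2.** *The function $\kappa$ is nondecreasing along the order, and $\ell(v)\le\kappa(v)\le c(v)$.*

*Proof.* Only the last inequality needs proof. Suppose $l\le h$ and $\ell(v_l)=j\ge1$. Just before $v_l$ is removed, every remaining item has degree at least $j$ in the remaining facts. These facts therefore lie in $G^{(j)}$, and $v_h$ occurs in them. ∎

## 4 Exact embeddings in dimension $O(k)$

For a single relation, interpolation as in Lemma 1 gives a dimension linear in the maximum degree (Alon et al., 1985; Chanpuriya et al., 2020). Chanpuriya et al. (2023) obtained a bound quadratic in the arboricity by multiplying two such representations. Sparse undirected graphs were studied earlier in the theory of dot product representations (Reiterman et al., 1989; Fiduccia et al., 1998). Storing each edge at one endpoint is the idea behind the labeling schemes of Kannan et al. (1992), and Avdiukhin et al. (2024) used arboricity to embed lists of distance comparisons.

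In a knowledge graph, all relations must share the same coordinates. Also, a fact may be stored at any of three items, and multiplying three representations would cost dimension $k^3$. We add the three representations instead, and use the peeling order to cancel their interference.

**Theorem 1.** *Let $G$ have degeneracy $k$, and let $y:\mathcal T\to\mathbb R$ be arbitrary. There is a ComplEx embedding of dimension $4k+2$ with*
$$f(t)=y(t)\quad(t\in G),\qquad f(t)<y(t)\quad(t\notin G).\tag{4}$$
*The first two coordinates are real, and the vector of each item $v$ is zero beyond its first $4c(v)+2$ coordinates. If $G$ has no loops, both occurrences of $4$ can be replaced by $2$.*

Taking $y=1$ on $G$ and $y=-1$ elsewhere gives a representation of $G$. Other choices of $y$ rank the facts in any desired order. Together with Section 3.2, this gives the first three rows of Table 1.

### 4.1 Keys and memories

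Choose angles $\theta_v$, one per item, that together with $2\pi$ are linearly independent over $\mathbb Q$. Choose distinct positive reals $x_s$, one per entity. The *keys* are
$$z_{v,j}=\begin{cases}e^{ij\theta_v}&0\le j\le\kappa(v),\\0&\text{otherwise,}\end{cases}\qquad\xi_{s,j}=\begin{cases}x_s^j&1\le j\le2\kappa(s),\\0&\text{otherwise.}\end{cases}$$

The *memory* of an item $v$ consists of unknowns $a_{v,j}\in\mathbb C$ for $0\le j\le\kappa(v)$, with $a_{v,0}$ real. A relation $r$ has further unknowns $b_{r,j}\in\mathbb R$ for $1\le j\le2\kappa(r)$, which serve only for loops. All other $a_{v,j}$ and $b_{r,j}$ are zero. Write $\mu$ for the collection of all memories, and define
$$L_\mu(r,s,o)=\mathrm{Re}\sum_{j=0}^{k}\left(a_{s,j}z_{r,j}\bar z_{o,j}+a_{o,j}\bar z_{r,j}\bar z_{s,j}+a_{r,j}z_{s,j}\bar z_{o,j}\right)+\sum_{j=1}^{2k}b_{r,j}\xi_{s,j}\xi_{o,j}.\tag{5}$$
This function is real-linear in $\mu$.

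### 4.2 Writing the memories

**Lemma 3.** *For every $y$, some $\mu$ makes $L_\mu$ satisfy Eq. (4). If $G$ has no loops, all $b_{r,j}$ can be zero.*

*Proof.* We choose the memories in reverse peeling order. The value $L_\mu(t)$ involves only the memories of the items of $t$. It is therefore final once the owner of $t$ has been treated.

Suppose it is the turn of $v$. For a triple $t$ owned by $v$, let $y'(t)$ be $y(t)$ minus the contributions of the memories already chosen. The contribution of $v$ must equal $y'(t)$ if $t\in G$, and must be smaller otherwise.

Every item $u$ of such a triple has $\kappa(u)\ge\kappa(v)$. Hence no key is truncated at an index where the memory of $v$ may be nonzero. Put $p(x)=\mathrm{Re}\sum_ja_{v,j}e^{ijx}$.

*Case 1: $v$ is an entity.* It contributes $p(\theta_r-\theta_o)$ as the subject of $(r,v,o)$, and $p(-\theta_r-\theta_s)$ as the object of $(r,s,v)$. A loop receives both terms. By the choice of angles, all these arguments are distinct modulo $2\pi$.

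Give each argument the target $y'(t)$ of its triple, or $y'(t)/2$ if the triple is a loop. Exactly $\ell(v)\le\kappa(v)$ arguments belong to facts. Apply Lemma 1 with these as $A$ and the others as $B$.

*Case 2: $v=r$ is a relation.* Its contribution to $(r,s,o)$ is
$$p(\theta_s-\theta_o)+\sum_{j\ge1}b_{r,j}(x_sx_o)^j.$$
The arguments $\theta_s-\theta_o$ with $s\ne o$ are distinct and nonzero modulo $2\pi$. All loops share the argument $0$.

If no loop owned by $r$ is a fact, set all $b_{r,j}=0$ and apply Lemma 1 as in Case 1. The argument $0$ goes into $B$, with the least value of $y'$ on the owned loops as its target.

Otherwise, use the second part of Lemma 1 to choose a polynomial $q$ of degree at most $2\ell(r)$. We require $q(x_s^2)=y'(r,s,s)$ for the owned loops in $G$, and $q(x_s^2)<y'(r,s,s)$ for the other owned loops. Let the $b_{r,j}$ be the nonconstant coefficients of $q$.

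Now prescribe $p(0)=q(0)$, which settles all owned loops. For $s\ne o$, give $\theta_s-\theta_o$ the target $y'(r,s,o)-q(x_sx_o)+q(0)$. The set $A$ consists of $0$ and the arguments of the owned facts that are not loops. Since at least one owned fact is a loop, $|A|\le\ell(r)$, and Lemma 1 provides $p$. ∎

### 4.3 Conversion into complex embeddings

Let $\varepsilon>0$. For each *level* $j=0,\dots,k$, introduce two coordinates:
$$\text{entity }s:\ \left(z_{s,j}+\varepsilon a_{s,j},\ \ z_{s,j}\right),\qquad\text{relation }r:\ \left(z_{r,j}/\varepsilon,\ \ a_{r,j}-z_{r,j}/\varepsilon\right).$$
They are real at level $0$. With the index $j$ omitted, their contribution to Eq. (2) is
$$\mathrm{Re}\left(a_sz_r\bar z_o+\bar a_oz_rz_s+a_rz_s\bar z_o\right)+\varepsilon\,\mathrm{Re}\left(z_ra_s\bar a_o\right).$$
The first part is the $j$th summand in Eq. (5), because conjugating the middle term does not change its real part.

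If $G$ has loops, add two coordinates at each level $j\ge1$. Their values are $(\xi_{s,2j-1},\xi_{s,2j})$ for entities and $(b_{r,2j-1},b_{r,2j})$ for relations. If $G$ has no loops, omit these coordinates and the unknowns $b_{r,j}$. In both cases,
$$f=L_\mu+\varepsilon Q_\mu,$$
where $Q_\mu$ is quadratic in $\mu$ and independent of $\varepsilon$.

Take $\mu_0$ from Lemma 3. That lemma also shows that the linear map $\mu\mapsto L_\mu|_G$ is onto $\mathbb R^G$. By the implicit function theorem, for small $\varepsilon$ the equations $L_\mu+\varepsilon Q_\mu=y$ on $G$ have a solution $\mu(\varepsilon)$, and $\mu(\varepsilon)\to\mu_0$ as $\varepsilon\to0$. The finitely many strict inequalities outside $G$ persist for small $\varepsilon$.

Finally, list the coordinates by level. The vector of $v$ vanishes at all levels above $\kappa(v)\le c(v)$. This proves Theorem 1. ∎

### 4.4 Space requirement

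Only the leading coordinates of each vector need to be stored. Since $\sum_vc(v)\le\sum_v\deg_G(v)=3m$, the embedding has at most
$$24m+4(N+K)\tag{6}$$
real parameters. Deleting facts cannot increase a core number, so the same vector lengths serve for every subgraph of $G$.

The numbers produced by the proof can be very large. Section 6 determines the cost of bounded precision.

## 5 Relation to other scoring functions

### 5.1 The worst case

Radon's classical argument shows that the loop-free bounds are within a factor of two of the truth.

**Proposition 1.** *For each $k\ge1$, some loop-free graph of degeneracy at most $k$ needs ComplEx dimension at least $k+1$ and HolE dimension at least $2k+1$.*

*Proof.* Take one relation $r$ and a set $O$ of $2k+1$ entities. For each $S\subseteq O$ with $|S|\le k$, add an entity $s_S$ and the facts $(r,s_S,o)$ for $o\in S$. Every fact contains an entity of degree at most $k$, so the degeneracy is at most $k$.

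Suppose the entity vectors lie in a space of real dimension at most $2k$. Then there is a nontrivial real dependence $\sum_{o\in O}\lambda_o\mathbf e_o=0$. After negating it if necessary, $S=\{o:\lambda_o>0\}$ has at most $k$ elements. The score is real-linear in $\mathbf e_o$, so $\sum_o\lambda_of(r,s_S,o)=0$. If $f$ represented the graph, every term with $\lambda_o\ne0$ would be positive, a contradiction. ∎

### 5.2 Every incomplete graph

Now let $G$ be any graph, regarded as the set of true facts. Fix $0<\delta\le1/2$. The *observed graph* $G'$ is obtained by deleting each fact independently with probability $\delta$.

A *model of degree $D$* assigns to each triple a score that is a polynomial of degree at most $D$ in real parameters. The model may be designed with knowledge of $G$, but not of the deletions. HolE, ComplEx, CP, SimplE, RESCAL, TuckER and thresholded Euclidean TransE are all models of degree at most four. A model has *width* $n$ if each item has $n$ parameters and each score involves only those of its own items.

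For $H\subseteq G$ and a choice of parameters, let $F\subseteq H$ be the set of rejected facts. The *miss rates* on the observed and the missing facts of $H$ are
$$\frac{|F\cap G'|}{(1-\delta)|H|}\qquad\text{and}\qquad\frac{|F\setminus G'|}{\delta|H|}.$$
The denominators are the expected numbers of facts of each kind.

Counting sign patterns is the standard way to bound such models (Alon et al., 1985; Srebro et al., 2004). Applied inside a core, it matches Theorem 1.

**Theorem 2.** *Let $0<\epsilon\le1/2$, and put $\tau=\epsilon\delta/2$, $\Lambda=8eD/\tau^2$ and $C=6\tau^{-2}\ln\Lambda$. Consider a model of degree $D$ in one of two situations:*

- *the model has width $n$, and $H=G^{(Cn)}$ is nonempty;*
- *the model has at most $m/C$ parameters in all, and $H=G$.*

*With probability at least $1-4\exp(-\tau^2|H|)$, every choice of parameters has both of the following properties.*

*(a) The model disagrees with $G'$ on at least $\delta|H|/2$ triples of $H$.*

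*(b) The two miss rates on $H$ differ by at most $\epsilon$.*

*Proof.* At most $3|H|/(Cn)$ items occur in the $Cn$-core. So in both situations, the scores on $H$ involve $P\le3|H|/C$ parameters. The function $(8eD|H|/P)^P$ increases with $P$ for $P\le|H|$. By Warren's bound, the number of possible sets $F$ is therefore at most
$$(8eDC/3)^{3|H|/C}=(2\Lambda\ln\Lambda)^{3|H|/C}\le\Lambda^{6|H|/C}=\exp(\tau^2|H|).$$

For a fixed $X\subseteq H$, Hoeffding's inequality gives
$$\big|\,|X\setminus G'|-\delta|X|\,\big|\le\tau|H|\tag{7}$$
except with probability $2\exp(-2\tau^2|H|)$. With the stated probability, Eq. (7) thus holds for every possible $F$ and for its complement in $H$.

At least $\delta|H\setminus F|-\tau|H|$ facts of $H$ are then accepted but missing. At least $(1-\delta)|F|-\tau|H|$ are rejected but observed. The sum is at least $(\delta-2\tau)|H|\ge\delta|H|/2$, which proves (a).

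By Eq. (7), each miss rate is within $\tau/\delta=\epsilon/2$ of $|F|/|H|$. This proves (b). ∎

### 5.3 Consequences

ComplEx of dimension $n$ has degree $3$ and width $2n$. Let $C$ be the corresponding constant. The lower bounds below hold with the probability given in Theorem 2.

**Dimension.** Apply (a) with $n=\lfloor k/(2C)\rfloor$ when this is positive. For every $G$, the least ComplEx dimension that represents $G'$ lies between $k/(2C)$ and $4k+2$. A lower bound of the same order holds for the width of every model of bounded degree.

**Number of facts.** The complete graph with $\lfloor m^{1/3}\rfloor$ entities and as many relations has degeneracy $\lfloor m^{1/3}\rfloor^2$. Some subgraph of it therefore needs dimension $\Omega(m^{2/3})$. By Eq. (3), the worst case over graphs with at most $m$ facts is $\Theta(m^{2/3})$.

**Number of parameters.** Every model of bounded degree needs $\Omega(m)$ parameters to represent $G'$, however it shares them. When every item occurs in $G$, the bound in Eq. (6) is $O(m)$.

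**Memorization and prediction.** Let $n\ge2$. The graph $G'\setminus G^{(n/8)}$ has degeneracy $k'<n/8$, so $4k'+2\le n$ and Theorem 1 represents it in dimension $n$. Let $\mathrm{err}_n$ be the least number of triples on which an $n$-dimensional ComplEx embedding disagrees with $G'$. Then
$$\tfrac{\delta}{2}\,\big|G^{(2Cn)}\big|\ \le\ \mathrm{err}_n\ \le\ \big|G^{(n/8)}\big|.$$
The core sizes thus determine the whole curve of error against dimension, up to constant factors on the two axes.

Outside the $n/8$-core, the embedding just constructed accepts every observed fact and no missing one. Inside the $2Cn$-core, (b) shows that every embedding, however trained, recalls the missing facts about as well as the observed ones.

## 6 Binarized embeddings

Kishimoto et al. (2019) restricted the CP model to two coordinate values, and showed that it remains fully expressive in dimension $O(NK)$.

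**Theorem 3.** *Every graph of degeneracy $k\ge1$ is represented by a CP embedding of dimension $O(k\log(2NK))$ with all coordinates in $\{-1,+1\}$.*

*Proof.* Give each relation one *slot*, and each entity a subject slot and an object slot. A triple has one slot in each of three positions. Assign each fact to a position occupied by its owner. By Lemma 2, each slot receives at most $k$ facts.

Let $\sigma$ consist of independent uniform signs, one per slot. For a triple $t$ containing the slot $x$, let $\chi_{t,x}$ be the product of the signs of its other two slots. For fixed $x$, these are distinct monomials of degree two, and hence orthonormal.

Put $\lambda=1/(9\sqrt k)$, and let $S_x$ be the set of facts assigned to $x$. For $g=\sum_t\alpha_t\chi_{t,x}$, Eq. (1) gives
$$\Big|\lambda\sum_{t\in S_x}\alpha_t\Big|\le\lambda\sqrt k\,\|g\|_2\le\|g\|_1.$$
By the Hahn–Banach theorem, there is a function $h_x(\sigma)$ with values in $[-1,1]$ such that $\mathbb E[h_x\chi_{t,x}]=\lambda$ for $t\in S_x$, and $\mathbb E[h_x\chi_{t,x}]=0$ for all other $t$ containing $x$.

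Generate one coordinate as follows. Draw $\sigma$ and a uniformly random position. Each slot $x$ in that position gets a random sign with mean $h_x(\sigma)$. The other slots get their signs from $\sigma$. The product of the three signs of a triple then has mean $\lambda/3$ if the triple is a fact, and $0$ otherwise.

Take $n_0=\lceil288\lambda^{-2}\ln(4N^2K)\rceil$ independent coordinates. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every score differs from its mean by less than $n_0\lambda/12$. Facts then score above $n_0\lambda/4$, and other triples below $n_0\lambda/12$.

Choose an integer $n_1\le n_0$ between these two values. Appending $n_1$ coordinates whose product is always $-1$ gives a representation of $G$. ∎

The same bound holds for ComplEx with coordinates from a fixed finite set, because for real $a,b,a',b'$,
$$2ab'=(a+b)(a'+b')-\mathrm{Re}\big((1-i)(a+ib)\overline{(a'+ib')}\big).$$

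The logarithm is necessary. Let $N$ be even, $K\le N$ and $k\le NK/2$. Let each entity in one half be the subject of $k$ facts whose objects lie in the other half. This gives at least $(NK/(2k))^{kN/2}$ graphs of degeneracy at most $k$. Any encoding of them with $B$ bits per item needs
$$B\ge\frac k4\log_2\frac{NK}{2k}.$$
So in this setting Theorem 3 is optimal whenever $k\le(NK)^{1-\Omega(1)}$, whatever the decoder.

## 7 Training by stochastic gradient descent

The constructions above use the peeling order. We now show that SGD fits the graph without it.

Let the dimension be $2d$. For each item $v$, draw $\mathbf z_v\in\mathbb C^d$ with independent coordinates. Each coordinate is $0$ with probability $1/2$, and otherwise uniform in $\{\pm1\pm i\}$. Initialize
$$\mathbf e_s=(\mathbf z_s,\mathbf z_s),\qquad\mathbf w_r=(\mathbf z_r,-\mathbf z_r).$$
Call the resulting real parameter vector $\Theta_0$. All initial scores are zero.

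Given a fact $t^+$ and a non-fact $t^-$, put $g(\Theta)=f(t^+)-f(t^-)$. SGD on the margin ranking loss $\max(0,\gamma-g)$ makes the *update* $\Theta\leftarrow\Theta+\eta\nabla g(\Theta)$ if $g(\Theta)<\gamma$, and otherwise does nothing.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $G$ have $m\ge1$ facts and degeneracy $k$, and let*
$$d\ge1200\,k\ln(40N^2K),\qquad0<\eta\le\frac{c_0}{m^2+d},\qquad\gamma=\eta d.$$
*With probability at least $0.9$ over the initialization, SGD makes fewer than $C_0m$ updates on every sequence of pairs $(t^+,t^-)$.*

In particular, cycling through all pairs ends with every fact ranked above every non-fact. The proof combines the superposition memories of Plate (1995) with the perceptron argument of Novikoff (1962). It works in the regime where the parameters stay near their initial values (Chizat et al., 2019; Ji and Telgarsky, 2020).

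### 7.1 A separating direction

Consider one of the $d$ coordinates and omit its index. Let $a_v$ be the sum, over the facts $(r,s,o)$ owned by $v$, of
$$\bar z_rz_o\ \ (v=s),\qquad z_rz_s\ \ (v=o\ne s),\qquad\bar z_sz_o\ \ (v=r,\ s\ne o),\qquad|z_s|^2-1\ \ (v=r,\ s=o).$$
For any triple $t=(r,s,o)$, put
$$X_t=a_sz_r\bar z_o+a_o\bar z_r\bar z_s+a_rz_s\bar z_o.$$

The law of each $z_v$ is invariant under multiplication by $i$, and $\mathbb E|z_v|^2=1$ and $\mathbb E|z_v|^4=2$. Hence the summands of $a_v$ are orthonormal. Likewise, when $X_t$ is expanded, every product has mean zero unless it pairs the summand stored for $t$ with the factor for the same position of $t$. That product has mean one. Thus $\mathbb EX_t=1$ for $t\in G$, and $\mathbb EX_t=0$ otherwise.

Each $a_v$ has at most $k$ summands, each of modulus at most $2$. So $|X_t|\le12k$ and $\mathbb E|X_t|^2\le36k$.

Collect the $d$ coordinates into vectors $\mathbf a_v$. Define a direction $\Delta$ by $(\mathbf a_s,-\mathbf a_s)/(2d)$ for entities and $(\mathbf a_r,\mathbf a_r)/(2d)$ for relations. The derivative of $f(t)$ at $\Theta_0$ along $\Delta$ is the average of $d$ independent copies of $\mathrm{Re}\,X_t$. By Bernstein's inequality, it is within $1/4$ of its mean except with probability $2\exp(-d/(1200k))$.

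Moreover, $\mathbb E\|\Delta\|^2=m/(2d)$. A union bound over triples and Markov's inequality show that, with probability at least $0.9$,
$$\nabla g(\Theta_0)\cdot\Delta\ge\tfrac12\quad\text{for all pairs},\qquad\|\Delta\|^2\le10m/d.\tag{8}$$

### 7.2 Counting the updates

Assume Eq. (8). Each $g$ is a sum of $2d$ cubic polynomials on disjoint sets of at most twelve real variables. On the unit ball around $\Theta_0$, every variable is less than $3$ in absolute value. So on this ball, for an absolute constant $C_1$, we have $\|\nabla g\|^2\le C_1d$, and the Hessian of $g$ has operator norm at most $C_1$.

Fix an integer $C_0>160(4+C_1)$, and suppose that $M=C_0m$ updates occur. Put $\rho=M\eta\sqrt{C_1d}$. If $c_0$ is small enough, then
$$\rho\le1,\qquad C_1\rho\|\Delta\|\le\tfrac14,\qquad C_1\rho^2\le\eta d.$$
Let $\Theta_l=\Theta_0+\mathbf u_l$ be the parameters after $l$ updates. By induction, $\|\mathbf u_l\|\le l\eta\sqrt{C_1d}\le\rho$ for $l\le M$.

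At each update, $\nabla g(\Theta_l)\cdot\Delta\ge\frac12-C_1\rho\|\Delta\|\ge\frac14$. Hence $\mathbf u_M\cdot\Delta\ge M\eta/4$.

Also, $g(\Theta_0)=0$ and $g(\Theta_l)<\gamma$ at each update. Taylor's theorem gives $\nabla g(\Theta_l)\cdot\mathbf u_l\le\gamma+C_1\rho^2\le2\eta d$, so
$$\|\mathbf u_{l+1}\|^2\le\|\mathbf u_l\|^2+(4+C_1)\eta^2d.$$
Combining the two estimates with Eq. (8), we obtain
$$M\eta/4\le\|\mathbf u_M\|\,\|\Delta\|\le\eta\sqrt{10(4+C_1)Mm}.$$
Thus $M\le160(4+C_1)m$, which contradicts the choice of $C_0$. This proves Theorem 4. ∎

## 8 Conclusion

We have shown that the dimension of holographic and complex embeddings is governed by the cores of the knowledge graph. A dimension linear in the degeneracy always suffices. When facts are missing at random, it is also necessary, both for these models and for every competitor of bounded degree. Binarization and training by SGD each cost at most a logarithmic factor more.

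Three questions remain. A factor of two separates Theorem 1 from Proposition 1 for loop-free graphs. The trade-off between dimension and precision is open between the real and binary extremes. Finally, low dimension alone guarantees prediction only inside the dense core. Accounting for successful prediction outside it will require assumptions on the data or on the regularizer.
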